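# On the attainable efficiency of stable high breakdown location functionals

Claude

*Autonomous unpublished manuscript*

## 1 Contents

Section 2 states the problem and relates the results to earlier work. In Section 3 we prove that stability by itself implies asymptotic normality. Section 4 collects what is needed about M-functionals. Section 5 determines the best possible performance over a compact class of challenges, and shows that locally uniformly linearizable high breakdown functionals come arbitrarily close to it. Section 6 characterizes the asymptotic variances which are possible at symmetric distributions when stability refers to weak convergence. Section 7 contains examples.

## 2 Introduction

Davies [6] asks that a location functional be equivariant, have a large domain and a high breakdown point, and be stable: the quantiles of its sampling distribution should change little when the model changes little in the Kuiper metric. He secures stability through locally uniform linearizability. As there is no central model, performance is judged over many models, the challenges of Morgenthaler and Tukey [16], and it is assessed in [6] by a small numerical study. We ask how well any functional can perform under these demands, and whether anything is lost by obtaining stability through linearizability. There are three results.

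**R1** A stable functional is asymptotically normal at every distribution of its domain, with mean zero and a continuous variance $\sigma(T,P)^2$ (Theorem 3.1). Stability here means only that the normalized sampling distributions are tight and asymptotically equicontinuous. Neither differentiability nor convergence is assumed.

**R2** Let $\mathcal C$ be a class of challenges, symmetric or not, which is weakly compact after standardization, and let $v$ be a continuous benchmark. Among stable location functionals which are bounded on the standardized challenges, the infimum of $\sup_{\mathcal C}\sigma(T,P)/v(P)$ equals the greatest speed at which location can be carried along a path in $\mathcal C$ (Theorem 5.1). The infimum is unchanged if we also demand locally uniform linearizability and the breakdown point of the M-functional of [6].

**R3** Suppose stability is required with respect to weak convergence. Then a function on the symmetric distributions is the asymptotic variance of a location functional if and only if it is equivariant, continuous and nowhere below the Cramér–Rao bound (Theorem 6.1). The functional can be chosen with the same high breakdown point.

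Throughout, the domain is that of [6], the distributions whose atoms are smaller than $1/2$. By R3 one stable high breakdown functional is exactly efficient at the Gaussian, the slash and every $t_\nu$ distribution with $\nu\ge1$. Another attains the minimax variance of Huber [12] for symmetric contamination at all scales and all contamination levels below $1/2$ simultaneously. No locally uniformly linearizable functional can do either. For asymmetric challenges the Cramér–Rao bound is not the only obstacle, and R2 identifies what replaces it.

The closest earlier work is the following. The weighted mean of [6] has a Gaussian efficiency of about 93%. Salibian-Barrera and Zamar [17] obtain breakdown point $1/2$, efficiency 95% and uniform asymptotic normality over a gross error neighbourhood of size 0.11. Dudley, Sidenko and Wang [8] prove the smoothness of the $t$-functionals. Full efficiency is obtained by Stone [18] and Beran [2] at symmetric distributions, and together with a high breakdown point by Gervini and Yohai [10] at the Gaussian, but without uniformity over Kuiper neighbourhoods. Klaassen [14] shows that fully adaptive estimators cannot converge uniformly. Results deriving differentiability from regularity, and hence related to R1, are due to Bednarski, Clarke and Kolkiewicz [1], van der Vaart [19] and Fang and Santos [9]. They start from an expansion, a limit law or a directional derivative.

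Several ideas are borrowed. Lower bounds from the Hellinger metric go back to Le Cam; see Donoho and Liu [7]. The construction in Section 5 uses the extension formula of McShane [15], and is modelled on the duality between curves and subsolutions of the Hamilton–Jacobi equation in Contreras, Iturriaga, Paternain and Paternain [4]. The penalized score of Section 6 is of the kind used by Cox [5].

## 3 Stability

### 3.1 Notation and definition

We write $d_{ku}(P,Q)=\sup|P(I)-Q(I)|$, the supremum being over intervals. The largest atom of $P$ has mass $\Delta(P)$, and $W=\{P:\Delta(P)<1/2\}$. The set $W$ is weakly open. Weak convergence is denoted by $\Rightarrow$. The Hellinger metric is normalized as
$$\rho(P,Q)^2=4\int(\sqrt{dP}-\sqrt{dQ})^2 ,$$
so that the affinity $\int\sqrt{dP\,dQ}$ equals $1-\rho^2/8$, and $d_{ku}\le\rho$.

A location functional is a map $T:W\to\mathbb R$ which is equivariant under all non-singular affine transformations. We put $T=0$ off $W$ and assume that $T(Q_n)$ is measurable, where $Q_n$ is the empirical distribution of $n$ independent observations from $Q$. Let $\mathcal L_n(Q)$ be the law of $\sqrt n\,(T(Q_n)-T(Q))$. We formalize the requirement of [6] by calling $T$ *stable* if the following hold at each $P\in W$.

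**S1** The sequence $\mathcal L_n(P)$ is tight.

**S2** The Lévy distance between $\mathcal L_n(Q)$ and $\mathcal L_n(P)$ tends to zero whenever $n\to\infty$ and $d_{ku}(Q,P)\to0$.

If S2 holds whenever $n\to\infty$ and $Q\Rightarrow P$, we call $T$ *strongly stable*.

The functional is *locally uniformly linearizable* if each $P\in W$ has a Kuiper neighbourhood in which, uniformly,
$$T(Q')-T(Q)=\int I(x,T,Q)\,dQ'(x)+o(d_{ku}(Q',Q)).\tag{1}$$
Here $I(\cdot,T,Q)$ has bounded variation and mean zero under $Q$, and $\sup_x|I(x,T,Q)-I(x,T,P)|=O(d_{ku}(Q,P))$. This is the definition in [6], except that we do not require the variance to be positive everywhere. Such functionals are stable, because $d_{ku}(Q_n,Q)=O_p(n^{-1/2})$ uniformly in $Q$ and the central limit theorem applies to the integral.

### 3.2 The asymptotics of stable functionals

**Theorem 3.1** *Let $T:W\to\mathbb R$ be stable. There is a Kuiper continuous function $\sigma(T,\cdot)\ge0$ such that for every $P\in W$*
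$$\mathcal L_n(Q)\Rightarrow N(0,\sigma(T,P)^2)\quad\text{as } n\to\infty,\ d_{ku}(Q,P)\to0,\tag{2}$$
$$\limsup_{\rho(Q,P)\to0}\frac{|T(Q)-T(P)|}{\rho(Q,P)}\le\sigma(T,P).\tag{3}$$
*If $T$ is strongly stable, then $\sigma(T,\cdot)$ is weakly continuous and (2) holds for $Q\Rightarrow P$.*

PROOF: Suppose $\rho(Q,Q')\le n^{-1/2}$ and put $D=\sqrt n\,(T(Q')-T(Q))$. Passing to a statistic does not decrease affinity. Hence $\mathcal L_n(Q)$ and the translate of $\mathcal L_n(Q')$ by $D$ have affinity at least $(1-1/(8n))^n$. This number is at least $7/8$ and tends to $e^{-1/8}$. We draw two conclusions.

(a) By S1 and S2 some interval $[-C,C]$ has $\mathcal L_n(Q)$-probability at least $0.99$ for all large $n$ and all $Q$ near $P$. If $|D|>2C$ the affinity would be at most $0.2$, so $|D|\le2C$. Taking $n=\lfloor\rho^{-2}\rfloor$ shows that $T$ is $\rho$-Lipschitz in a $\rho$-neighbourhood of $P$.

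(b) Suppose $\mathcal L_n(P)\Rightarrow N(0,\sigma^2)$ along a subsequence, and let $\epsilon>0$. Then $|D|\le\sigma+\epsilon$ for all large $n$ of the subsequence and all such $Q,Q'$ in some Kuiper neighbourhood of $P$. Otherwise, by (a), we could let $Q,Q'\to P$ with $D$ converging to a limit of modulus greater than $\sigma$. Affinity is weakly upper semicontinuous, and that of $N(0,\sigma^2)$ and $N(D,\sigma^2)$ is $\exp(-D^2/(8\sigma^2))<e^{-1/8}$, read as zero if $\sigma=0$. This is a contradiction.

Now let $P$ have finite support and probability vector $p$. On the hyperplane $\sum y_i=0$ we use the norm $|y|_p^2=\sum y_i^2/p_i$, which is the infinitesimal form of $\rho$, and set
$$f_n(y)=\sqrt n\,\big(T(p+y/\sqrt n)-T(p)\big).$$
By (a) every subsequence has a further subsequence along which $f_n$ converges locally uniformly to a Lipschitz function $f$. Along it $\mathcal L_n(p+y/\sqrt n)$ converges to the law of $f(y+Z)-f(y)$, where $Z$ is standard normal for $|\cdot|_p$. By S2 this law does not depend on $y$, and neither does its mean.

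For each $z$ the bounded function $k(y)=f(y+z)-f(y)$ therefore satisfies $k(y)=\mathbf E\,k(y+Z)$. Iteration gives $k(y)=\mathbf E\,k(y+\sqrt j\,Z)$ for all $j$. The total variation distance between the laws of $y+\sqrt j\,Z$ and $\sqrt j\,Z$ tends to zero, so $k$ is constant. Thus $f$ is linear, and the subsequential limit of $\mathcal L_n(P)$ is $N(0,\sigma^2)$, where $\sigma$ is the norm of $f$.

For $q$ near $p$, cut the segment from $p$ to $q$ into $\lceil(1+\epsilon)\sqrt n\,|q-p|_p\rceil$ equal pieces and apply (b) to each. Letting $n\to\infty$ along the subsequence gives
$$|T(q)-T(p)|\le(1+\epsilon)(\sigma+\epsilon)|q-p|_p .$$
Every other limit of the $f_n$ therefore has norm at most $\sigma$. By symmetry all limits have the same norm, and the whole sequence $\mathcal L_n(P)$ converges.

Finitely supported distributions are Kuiper dense in $W$. For general $P$, S2 now shows that $\mathcal L_n(P)$ is a Cauchy sequence whose limit is a limit of centred normal laws. This proves (2), and the continuity statements follow from S2. Finally (3) is (b) with $n=\lfloor\rho^{-2}\rfloor$. $\square$

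The Fisher information $\mathcal I(P)\in(0,\infty]$ is given by
$$1/\mathcal I(P)=\inf\Big\{\int f^2dP:\ f\in C_c^\infty,\ \int f'dP=1\Big\}.\tag{4}$$
It is finite exactly when $P$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral (Huber [13], Chapter 4). Formula (4) shows that $1/\mathcal I$ is weakly upper semicontinuous. A translation by $\theta$ moves $P$ a $\rho$-distance of at most $|\theta|\sqrt{\mathcal I(P)}$. By (3) every stable location functional therefore satisfies
$$\sigma(T,P)^2\ge1/\mathcal I(P).\tag{5}$$

## 4 Corrections of an M-functional

### 4.1 The M-functional

Let $\Psi=(\psi,\chi)^t$ with $\psi(u)=\tanh(u/(2c_0))$, $\chi(u)=(u^2-1)/(u^2+1)$ and $0<c_0\le0.2$. Define $M=(M_L,M_S)$ by
$$\int\Psi\Big(\frac{x-M_L(P)}{M_S(P)}\Big)dP(x)=0 .$$
The breakdown point of a location and scale pair $(T,S)$ at $P$ is the supremum of the radii of Kuiper balls about $P$ on which $|T|+|\log S|$ is bounded.

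We use the following facts from [6] (Theorems 4.1 and 4.2, Lemma 4.1 and Section 7.1). For $P\in W$ the solution exists, is unique and has a non-singular Jacobian. Its breakdown point is at least $\min\{1/2-\Delta(P),\epsilon_0\}$, where $-c_0\log(1-2\epsilon_0)=\sqrt{1-2\epsilon_0}$. For $c_0=0.2$ this gives $\epsilon_0\approx0.427$, and $\epsilon_0\to1/2$ as $c_0\to0$.

If $|T-M_L|\le CM_S$ on $W$, then $(T,M_S)$ and $M$ have the same breakdown point at every $P\in W$. We then say that $T$ has the breakdown point of $M$.

Let $P^*$ be the law of $(X-M_L(P))/M_S(P)$ for $X\sim P$. We call $P$ standardized if $P=P^*$. A function of $u$ with values in a separable Hilbert space is *tame* if it has three bounded continuous derivatives as a function of $\arctan u$. A functional is *regular* near $P$ if it has the form $G_0(\int f\,dQ^*)$, with $f$ tame and $G_0$ infinitely differentiable near $\int f\,dP^*$.

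**Lemma 4.1** *Let $G$ be $M$, or a functional regular near $P\in W$, or $M_L+M_SG_1$ with $G_1$ real and regular near $P$. In some weak neighbourhood of $P$ the functional $G$ is weakly continuous and Kuiper Lipschitz, and it satisfies (1) with remainder $O(d_{ku}(Q',Q)^2)$. Its influence functions are continuous and of uniformly bounded variation. In the supremum norm they are weakly continuous and Kuiper Lipschitz in $Q$.*

PROOF: For tame $f$ put $A_Q(m,s)=\int f((x-m)/s)\,dQ(x)$. For $(m,s)$ in a compact set the integrand has three bounded derivatives in $(m,s,\arctan x)$. By partial integration $A_Q$ and its first two derivatives are Kuiper Lipschitz and weakly continuous in $Q$, uniformly on that set.

Take $f=\Psi$. If $Q$ is weakly close to $P$, the inverse function theorem gives a zero of $A_Q$ close to $M(P)$, and by uniqueness this is $M(Q)$. It also gives $\|M(Q')-M(Q)\|\le C\|A_{Q'}(M(Q))\|=O(d_{ku}(Q',Q))$. A Taylor expansion of $A_{Q'}$ about $M(Q)$ now proves the assertions for $M$. For standardized $Q$ the influence function is
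$$(I_L,I_S)^t=\Big(\int\Psi'dQ,\ \int u\Psi'dQ\Big)^{-1}\Psi .$$
The same expansion for general $f$ proves them for $\int f\,dQ^*=A_Q(M(Q))$. At standardized $Q$ its influence function is
$$f-\int f\,dQ-I_L\int f'dQ-I_S\int uf'dQ.\tag{6}$$
The chain rule completes the proof. $\square$

In the third case of the lemma, the central limit theorem for bounded summands gives S1 and the strong form of S2 at $P$.

### 4.2 The shape of a distribution

Let $H=\ell^2$ and
$$e(u)=\big(j^{-6}\cos(2j\arctan u),\ j^{-6}\sin(2j\arctan u)\big)_{j\ge1},\qquad\Lambda(P)=\int e\,dP^* .$$
The functions $e$, $e'$ and $ue'$ are tame. The coordinates of $\Lambda$ are weighted Fourier coefficients, so $\Lambda$ maps the standardized distributions, with the weak topology, homeomorphically onto a subset of $H$. Every $f\in C_c^\infty$ equals a constant plus $\langle c,e\rangle$ for some $c\in H$. We write $I_\Lambda$ for (6) with $f=e$, and $J=(I_L,I_S,I_\Lambda)$.

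Let $F:H\to\mathbb R$ be bounded and infinitely differentiable. Then
$$T=M_L+M_SF(\Lambda)\tag{7}$$
is locally uniformly linearizable and strongly stable, and it has the breakdown point of $M$. At standardized $P$ its influence function is $\langle(1,F,\nabla F),J\rangle$. By (6) the derivative of this function has $P$-integral 1. It therefore cannot vanish on a support without isolated points, so $\sigma(T,P)>0$ at every continuous $P$.

The functional (7) is equivariant under increasing affine maps. Let $P^-$ be the reflection of $P$. Then $\frac12(T(P)-T(P^-))$ is a location functional of the same form. Any reflection invariant upper bound for $\sigma(T,\cdot)$ is preserved by this symmetrization.

## 5 Compact classes of challenges

### 5.1 Paths

A *compact class* is an affinely invariant set $\mathcal C\subset W$ whose standardized members form a weakly compact set $\mathcal C^*$. It may be infinite dimensional and may contain asymmetric and discrete distributions. A *benchmark* is a weakly continuous function $v:\mathcal C\to(0,\infty)$ which is multiplied by $|a|$ under $x\mapsto ax+b$. We measure performance by
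$$R(T)=\sup_{P\in\mathcal C}\sigma(T,P)/v(P).$$
If $v$ is the smallest asymptotic standard deviation among some competitors, then $R(T)$ is the worst asymptotic ratio of interval lengths.

A *path* of length $\ell$ is a $\rho$-continuous curve $(P_t)_{0\le t\le\ell}$ in $\mathcal C$ with
$$\rho(P_t,P_{t'})\le\int_t^{t'}\frac{du}{v(P_u)},\qquad t\le t'.$$
For a smooth curve this says that the Fisher information about $t$ is at most $v(P_t)^{-2}$. The *speed* $\Gamma=\Gamma(\mathcal C,v)$ is the infimum of those $r\ge0$ for which there is a constant $C$ such that all paths satisfy
$$|M_L(P_\ell)-M_L(P_0)|\le r\ell+C\big(M_S(P_0)+M_S(P_\ell)\big).\tag{8}$$
By compactness, any other weakly continuous location and scale pair gives the same $\Gamma$.

**Theorem 5.1** *Let $\mathcal C$ be a compact class and $v$ a benchmark.*

*(a) Every stable location functional which is bounded on $\mathcal C^*$ has $R(T)\ge\Gamma$.*

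*(b) For each $\epsilon>0$ there is a location functional of the form (7), with $F$ depending on finitely many coordinates, such that $R(T)\le\Gamma+\epsilon$. It is locally uniformly linearizable and strongly stable, and has the breakdown point of $M$.*

For (a), note that by (3) the Dini derivatives of $t\mapsto T(P_t)$ along a path are at most $R(T)$ in modulus. Hence $|T(P_\ell)-T(P_0)|\le R(T)\ell$. As $|T-M_L|\le CM_S$ on $\mathcal C$, this gives (8) with $r=R(T)$. In particular $\Gamma\le R(M_L)<\infty$. The rest of the section proves (b).

### 5.2 Approximate paths

For $P\in\mathcal C^*$ put
$$E(P)=\Big\{\int Jg\,dP:\ \int g^2dP\le v(P)^{-2}\Big\}\subset\mathbb R^2\oplus H .$$
This set is closed, convex and symmetric. Its support function is $p\mapsto\|\langle p,J\rangle\|_{L^2(P)}/v(P)$, which for each $p$ is continuous in $P$. The coordinates of $I_\Lambda$ are uniformly $O(j^{-5})$, so all the $E(P)$ lie in one compact set. For the functional (7),
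$$\frac{\sigma(T,P)}{v(P)}=\max_{w\in E(P)}\big(w_1+Fw_2+\langle\nabla F,w_3\rangle\big),\tag{9}$$
with $F$ and $\nabla F$ evaluated at $\Lambda(P)$.

Consider a continuous, piecewise $C^1$ curve $\tau\mapsto(\mu,s,\lambda)$ in $\mathbb R\times(0,\infty)\times H$. We define its velocity as $w=(\dot\mu/s,\dot s/s,\dot\lambda)$ and its length as $\ell=\int s\,d\tau$. It is a *$\kappa$-curve* if at each time there is a $P\in\mathcal C^*$ with
$$\|\lambda-\Lambda(P)\|<\kappa,\qquad\operatorname{dist}(w,E(P))<\kappa .$$
At corners this applies to each one-sided velocity separately. Reversals and concatenations of $\kappa$-curves are $\kappa$-curves.

**Lemma 5.1** *Consider $\kappa_i$-curves of bounded duration with $\kappa_i\to0$, all starting at $\mu=0$, $s=1$. A subsequence converges uniformly to a curve $(M_L,M_S,\Lambda)(Q_\tau)$. After reparametrization $(Q_\tau)$ is a path, and its length is the limit of the lengths.*

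PROOF: The velocities are bounded and $\Lambda(\mathcal C^*)$ is compact. We may assume that the durations converge. The Arzelà–Ascoli theorem gives a Lipschitz limit $(\mu,s,\lambda)$ with $\lambda(\tau)=\Lambda(P_\tau)$, where $P_\tau\in\mathcal C^*$ depends continuously on $\tau$. The lengths converge.

Fix $p$. Uniformly in $\tau$, $\langle p,w_i(\tau)\rangle$ is at most $o(1)$ plus the support function of $E(P_\tau)$ at $p$. Integrate over an arbitrary interval, pass to the limit, and let $p$ run through a countable dense set. It follows that $w(\tau)\in E(P_\tau)$ for almost all $\tau$. At such a time $w=\int Jg\,dP_\tau$, with $\int g\,dP_\tau=0$ and $\int g^2dP_\tau\le v(P_\tau)^{-2}$.

Let $Q_\tau$ be the law of $\mu+sU$ for $U\sim P_\tau$, and let $f$ be a constant plus a function in $C_c^\infty$. Then $f(\mu+su)=c'+\langle c,e(u)\rangle$, where $(c',c)\in\mathbb R\times H$ depends smoothly on $(\mu,s)$. Thus $\int f\,dQ_\tau$ is Lipschitz in $\tau$. By (6), almost everywhere,
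$$\frac{d}{d\tau}\int f\,dQ_\tau=\Big\langle c,\ w_1\!\int e'dP_\tau+w_2\!\int ue'dP_\tau+w_3\Big\rangle=\int f(\mu+su)\,g(u)\,dP_\tau(u).$$
Apply this to finitely many positive functions $f_j$ with sum 1, and put $p_j=\int f_j\,dQ_\tau$. The Cauchy–Schwarz inequality gives $\sum\dot p_j^2/p_j\le v(P_\tau)^{-2}$.

The Hellinger distance of two distributions is the supremum of the distances of such vectors $(p_j)$, since the indicators of any finite Borel partition can be approximated in $L^1$ by such $f_j$. Hence
$$\rho(Q_\tau,Q_{\tau'})\le\int_\tau^{\tau'}\frac{du}{v(P_u)}=\int_\tau^{\tau'}\frac{s(u)\,du}{v(Q_u)} .$$
The substitution $dt=s\,d\tau$ gives a path. $\square$

**Lemma 5.2** *For each $r>\Gamma$ there are $\kappa>0$ and $C$ such that every $\kappa$-curve from $(\mu_0,s_0,\lambda_0)$ to $(\mu_1,s_1,\lambda_1)$ satisfies*
$$|\mu_1-\mu_0|\le r\ell+C(s_0+s_1).\tag{10}$$

PROOF: Choose $r_0\in(\Gamma,r)$, and $C\ge1$ such that (8) holds with constants $r_0$ and $C-1$. Choose $L$ with $r_0+2C/L\le r$.

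For some $\kappa>0$, inequality (10) holds with $r_0$ in place of $r$ for all $\kappa$-curves of duration at most $L$. Otherwise we could normalize a sequence of exceptions to start at $\mu=0$, $s=1$, and Lemma 5.1 would give a path violating (8).

Now cut an arbitrary $\kappa$-curve at the times $u+jL$, where $0<u<L$. Adding the inequalities for the pieces gives
$$|\mu_1-\mu_0|\le r_0\ell+C(s_0+s_1)+2C\sum_js(u+jL).$$
The average of the last sum over $u$ is $\ell/L$. $\square$

### 5.3 The construction

PROOF OF THEOREM 5.1 (b): Apply Lemma 5.2 with $r=\Gamma+\epsilon$. For $\lambda$ in the open $\kappa$-neighbourhood $N$ of $\Lambda(\mathcal C^*)$ define
$$T_0(\mu,s,\lambda)=\inf\{\mu_1+Cs_1+r\ell\}.$$
The infimum is over all $\kappa$-curves starting at $(\mu,s,\lambda)$, including that of duration zero. By (10), $|T_0-\mu|\le Cs$. The definition is equivariant, so $T_0=\mu+sF_0(\lambda)$ with $|F_0|\le C$.

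By concatenation and reversal, $T_0$ changes by at most $r\ell$ along a $\kappa$-curve of length $\ell$. As $0\in E(P)$, any motion of $\lambda$ within $N$ with $\|\dot\lambda\|<\kappa$ and with $\mu,s$ fixed is a $\kappa$-curve. Hence $F_0$ is locally Lipschitz.

Let $\pi$ be the projection of $H$ onto a finite dimensional coordinate subspace $H_0$. We choose $H_0$ so that $\pi$ moves each $\Lambda(P)$, and each $w_3$ with $w\in E(P)$, by less than $\kappa/3$. By Rademacher's theorem the restriction of $F_0$ to $N\cap H_0$ is differentiable almost everywhere.

Fix $P\in\mathcal C^*$ and $w\in E(P)$. Let $\lambda\in H_0$ be a point of differentiability with $\|\lambda-\Lambda(P)\|<\kappa$. A short curve from $(0,1,\lambda)$ with constant velocity $(w_1,w_2,\pi w_3)$ is a $\kappa$-curve. Differentiating $T_0$ along it gives
$$|w_1+F_0(\lambda)w_2+\langle\nabla F_0(\lambda),w_3\rangle|\le r.\tag{11}$$

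Extend $F_0$ by zero to $H_0$, convolve it with a smooth probability density supported in the ball of radius $\kappa/3$, and compose the result with $\pi$. Call this function $F$. Averaging (11) over the ball of radius $\kappa/3$ about $\pi\Lambda(P)$ shows that (11) holds for $F$ at $\Lambda(P)$. By (9) the functional (7) has $R(T)\le r$. It remains only to symmetrize as in Section 4.2. $\square$

## 6 A second construction: symmetric challenges

### 6.1 The possible variances

Let $\mathcal S$ be the set of distributions in $W$ which are symmetric about some point. We call a function on $\mathcal S$ equivariant if it is multiplied by $a^2$ under $x\mapsto ax+b$. No compactness is assumed in this section.

**Theorem 6.1** *For $V:\mathcal S\to[0,\infty)$ the following are equivalent.*

*(i) $V=\sigma(T,\cdot)^2$ on $\mathcal S$ for some strongly stable location functional $T$ on $W$.*

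*(ii) $V$ is equivariant and weakly continuous, and $V\ge1/\mathcal I$.*

*Given (ii) and $\eta>0$, the functional can be chosen weakly continuous with $|T-M_L|\le\eta M_S$ on $W$. It then has the breakdown point of $M$.*

The stability in (i) refers to full neighbourhoods in $W$, including their asymmetric and discrete members. That (i) implies (ii) follows from Theorem 3.1 and (5). We now assume (ii).

### 6.2 The functional

Let $\Omega$ and $K$ be the parts of $\Lambda$ and $I_\Lambda$ in the subspace $H_1$ of sine coordinates. Then $\Omega(Q)=0$ exactly when $Q\in\mathcal S$. With all influence functions taken at $Q^*$, put
$$\Sigma=\int K\otimes K\,dQ^*,\qquad b=\int I_LK\,dQ^*,\qquad h=\int u\exp(-u^2)K\,dQ^*,$$
$$q(g)=\int(I_L+\langle g,K\rangle)^2dQ^*=q(0)+2\langle b,g\rangle+\langle g,\Sigma g\rangle,\qquad g\in H_1 .$$
By (6) the functionals $\Sigma$, $b$, $h$ and $q(0)$ are regular, $\Sigma$ being regarded as a Hilbert–Schmidt operator.

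**Lemma 6.1** *At a standardized $P\in\mathcal S$ we have $\inf_gq(g)\le1/\mathcal I(P)$ and $\langle h,\Sigma h\rangle>0$.*

PROOF: An odd $f\in C_c^\infty$ equals $\langle g,e\rangle$ for some $g\in H_1$. By (6) and symmetry,
$$\langle g,K\rangle=f-I_L\int f'dP .$$
If $\int f'dP=1$, then $q(g)=\int f^2dP$. In (4), replacing $f$ by its odd part preserves the constraint and does not increase the integral. This proves the first claim.

Suppose $h=0$. Then there is a constant $\beta$ such that $\int u\exp(-u^2)f\,dP=\beta\int f'dP$ for all odd $f\in C_c^\infty$. For even $f$ both sides vanish. If $\beta=0$, then $P$ is the point mass at 0. Otherwise $P$ has a density proportional to $\exp\{\exp(-u^2)/(2\beta)\}$, which is not integrable. Hence $h\ne0$, and
$$0<\|h\|^2=\int u\exp(-u^2)\langle h,K\rangle\,dP\le\langle h,\Sigma h\rangle^{1/2}.\qquad\square$$

Let $(P^i)$ be a weakly dense sequence among the standardized members of $\mathcal S$, and write $V_i=V(P^i)$. For $t\ge1$ and $Q\in W$ define
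$$V_t=\frac{\sum_i\omega_i\,tV_i/(t+V_i)}{\sum_i\omega_i},\qquad\omega_i=2^{-i}\exp\big(-t\|\Lambda(Q)-\Lambda(P^i)\|^2\big),$$
$$g_t^0=-(\Sigma+1/t)^{-1}b,\qquad x_t=V_t-q(g_t^0),\qquad g_t=g_t^0+\frac{(x_t^2+1/t)^{1/4}}{(\langle h,\Sigma h\rangle+1/t)^{1/2}}\,h .$$
The term $g^0_t$ brings the variance down to the information bound, and the second term raises it to $V$.

**Lemma 6.2** *Let $P\in\mathcal S$ be standardized. Then*
$$q(g_t)\to V(P)\quad\text{as } t\to\infty,\ Q\Rightarrow P.\tag{12}$$
*There are constants $C$ and $k$ such that for $t\ge1$ and all $Q,Q'$ in a weak neighbourhood of $P$*
$$\|g_t\|+\|\partial_tg_t\|\le Ct^k,\qquad\|g_t(Q')-g_t(Q)\|\le Ct^kd_{ku}(Q',Q).\tag{13}$$

PROOF: Given $\delta>0$, choose $i_0$ with $\|\Lambda(P^{i_0})-\Lambda(P)\|<\delta$, and suppose $\|\Lambda(Q)-\Lambda(P)\|<\delta$. The indices with $\|\Lambda(P^i)-\Lambda(P)\|\ge4\delta$ have total relative weight at most $2^{i_0}\exp(-5t\delta^2)$, and the values averaged are at most $t$. As $V$ is continuous, $V_t\to V(P)$.

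The vector $g^0_t$ minimizes $q(g)+\|g\|^2/t$. Comparison with fixed vectors $g$ and Lemma 6.1 give
$$\limsup q(g_t^0)\le1/\mathcal I(P)\le V(P).$$
Thus $x_t$ is bounded and $|x_t|=x_t+o(1)$. Comparison with $g=0$ gives $\|g_t^0\|^2\le tq(0)$, so $b+\Sigma g_t^0=-g^0_t/t\to0$. By Lemma 6.1 the coefficient of $h$ in $g_t$ is bounded. Expanding the quadratic gives $q(g_t)=q(g^0_t)+|x_t|+o(1)=V_t+o(1)$, which is (12).

Finally, $g_t$ is a smooth function of $t$ and of $(\Sigma,b,h,q(0),\Lambda)$. Every quantity which is inverted or raised to a fractional power in the formulas for $g_t^0$ and $g_t$ is at least $1/t$. Also $V_t\le t$, and its first derivatives are $O(t^2)$. On bounded sets with $\Sigma\ge0$, the function and its first derivatives are therefore bounded by a power of $t$. Lemma 4.1 gives (13). $\square$

Put $t(z)=\log\log(16+1/z)$, which exceeds 1, and define
$$G(Q)=\big\langle g_{t(\|\Omega(Q)\|)}(Q),\ \Omega(Q)\big\rangle,\qquad T=M_L+\eta M_S\tanh(G/\eta),$$
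with $G=0$ on $\mathcal S$.

### 6.3 Stability

PROOF OF THEOREM 6.1: Reflection changes the sign of $\Omega$ and leaves $g_t$ unchanged, so $T$ is a location functional. Near an asymmetric distribution $G$ is regular and Lemma 4.1 applies. Near a symmetric one, (13) gives $|G|\le Ct(\|\Omega\|)^k\|\Omega\|$, so $T$ is continuous there as well.

It remains to show that $\mathcal L_n(Q)\Rightarrow N(0,V(P))$ when $P\in\mathcal S$, $n\to\infty$ and $Q\Rightarrow P$. By equivariance we may take $P$ and $Q$ to be standardized. Write
$$y_0=\Omega(Q),\quad y_1=\Omega(Q_n),\quad r=\|y_0\|+n^{-1/2},\quad\gamma(z)=g_{t(z)}(Q),\quad f(y)=\langle\gamma(\|y\|),y\rangle,$$
with $f(0)=0$. Then $r\to0$, $y_1-y_0=O_p(n^{-1/2})$ and $G(Q)=f(y_0)$. By (13),
$$|G(Q_n)-f(y_1)|\le Ct(\|y_1\|)^k\,\|y_1\|\,d_{ku}(Q_n,Q)=o_p(n^{-1/2}).$$

Since $z|t'(z)|\le1/\log(16+1/z)$, (13) also gives $z\|\gamma'(z)\|\le\omega(z)$. Here $\omega$ is non-decreasing, does not depend on $Q$, and satisfies $\omega(0+)=0$. For $A\ge1$ and $0<\|y\|\le Ar$ it follows that
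$$\|\nabla f(y)-\gamma(r)\|\le\omega(Ar)\big(1+|\log(\|y\|/r)|\big).\tag{14}$$

On the event $\|y_1-y_0\|\le An^{-1/2}$ we integrate (14) along the segment from $y_0$ to $y_1$. If $\|y_0\|\ge2An^{-1/2}$, then $1/3\le\|y\|/r\le A$ on the segment. Otherwise $n^{-1/2}\le r\le3An^{-1/2}$, and $\|y\|$ is at least the distance from $y$ to the point of the segment nearest the origin. The logarithm is integrable at zero, so in both cases the integral is at most $C_A\,\omega(Ar)n^{-1/2}$. As $A$ is arbitrary,
$$G(Q_n)-G(Q)=\langle\gamma(r),y_1-y_0\rangle+o_p(n^{-1/2}).$$

The vector $\gamma(r)$ is not random, and its norm is $O((\log\log n)^k)$. By Lemma 4.1, $y_1-y_0=\int K\,dQ_n+O_p(1/n)$. By (12) the variance of $\langle\gamma(r),K\rangle$ is bounded, so $G(Q_n)-G(Q)=O_p(n^{-1/2})$. Since $G(Q)\to0$, we obtain
$$\sqrt n\,(T(Q_n)-T(Q))=n^{-1/2}\sum_{i=1}^n\big(I_L+\langle\gamma(r),K\rangle\big)(X_i)+o_p(1).$$
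The summands are centred and bounded by $o(\sqrt n)$. Their variance $q(g_{t(r)})$ tends to $V(P)$ by (12). Lindeberg's theorem, or Chebyshev's inequality if $V(P)=0$, completes the proof. $\square$

### 6.4 Consequences

**Corollary 1** *Let $U:\mathcal S\to[0,\infty]$ be equivariant and weakly lower semicontinuous, with $U\ge1/\mathcal I$. There is a strongly stable location functional with the breakdown point of $M$ such that $\sigma(T,\cdot)^2\le U$ on $\mathcal S$.*

PROOF: On a metric space a continuous function can be inserted between a real upper semicontinuous function and a real lower semicontinuous majorant (Hahn [11]). Apply this on the standardized members of $\mathcal S$ to $1/\mathcal I$ and $\min\{U,\sigma(M_L,\cdot)^2\}$. Extend by equivariance and use Theorem 6.1. $\square$

**Corollary 2** *Let $\mathcal C\subset\mathcal S$ be affinely invariant and weakly closed in $W$, with $\mathcal I<\infty$ on $\mathcal C$. A stable location functional with $\sigma^2=1/\mathcal I$ on $\mathcal C$ exists if and only if the restriction of $\mathcal I$ to $\mathcal C$ is weakly continuous. It can then be chosen strongly stable, with the breakdown point of $M$.*

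PROOF: Weak convergence to a continuous distribution implies Kuiper convergence, so necessity follows from Theorem 3.1. For sufficiency take $U=1/\mathcal I$ on $\mathcal C$ and $U=\infty$ elsewhere. $\square$

As $\mathcal I(t_\nu)=(\nu+1)/(\nu+3)$, Corollary 2 applies to the affine images of the Gaussian, the slash and all $t_\nu$ with $\nu\ge1$ taken together. Linearizability has to be given up for this. Indeed (1) with $Q=N(0,1)$ and $Q'=N(\theta,1)$ gives $\int xI\,dQ=1$, so variance 1 forces the unbounded influence function $I(x)=x$.

Let $\mathcal I_\epsilon$ be the smallest Fisher information among the $\epsilon$-contaminations of $N(0,1)$. It is attained at a symmetric distribution and is continuous in $\epsilon$ (Huber [12]).

**Corollary 3** *There is a strongly stable location functional with the breakdown point of $M$ such that for all $0\le\epsilon<1/2$, $\theta\in\mathbb R$ and $s>0$*
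$$\sup\sigma\big(T,(1-\epsilon)N(\theta,s^2)+\epsilon Q\big)^2=s^2/\mathcal I_\epsilon ,$$
*the supremum being over all $Q$ symmetric about $\theta$.*

PROOF: Let $U(P)$ be the infimum of $s^2/\mathcal I_\epsilon$ over all $(\epsilon,\theta,s)$ with $\epsilon\le1/2$ and $P\ge(1-\epsilon)N(\theta,s^2)$. Then $U$ is equivariant and $U\ge1/\mathcal I$. Along a sequence converging in $\mathcal S$, the admissible $\theta$ and $s$ are bounded by tightness. Also $s$ stays away from zero, because the limit has no atom of mass at least $1/2$. The constraint passes to the limit, so $U$ is lower semicontinuous. Corollary 1 gives the upper bound and (5) gives equality. $\square$

For a compact class $\mathcal C\subset\mathcal S$, Corollary 1, Theorem 5.1 and (5) give
$$\Gamma=\sup_{P\in\mathcal C}\frac1{v(P)\sqrt{\mathcal I(P)}}.\tag{15}$$

## 7 Examples

### 7.1 Finitely many challenges

Formula (15) holds without symmetry if $\mathcal C^*$ is finite. For each $P\in\mathcal C^*$ choose $f=c'+\langle c,e\rangle$ which is almost optimal in (4). Take $F$ with value $\int uf'dP$ and gradient $c$ at $\Lambda(P)$. By (6) the influence function of (7) at $P$ is then $f-\int f\,dP$. Thus no finite list of challenges can reveal the obstacles which follow.

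### 7.2 Gamma challenges

Let $\mathcal C$ consist of the affine images of the gamma distributions with shape $p\in[p_1,p_2]$, where $2<p_1<p_2$, and let $v=\mathcal I^{-1/2}$. At location $\mu$, scale $s$ and shape $p$, a stable location functional takes a value $\mu+s\phi(p)$.

At $s=1$ the information matrix $\mathcal J$ of $(\mu,s,p)$ has first row $(1/(p-2),\,1,\,1/(p-1))$. By (3) the function $\phi$ is Lipschitz, and $y=(1,\phi,\phi')^t$ satisfies almost everywhere
$$R(T)^2(p-2)\ge y^t\mathcal J^{-1}y=(p-2)+(y-y_*)^t\mathcal J^{-1}(y-y_*),\qquad y_*=\Big(1,\ p-2,\ \frac{p-2}{p-1}\Big)^t .$$
If $R(T)$ could approach 1, then $\phi$ would approach $p-2$ and $\phi'$ would approach $(p-2)/(p-1)$, both uniformly. This is impossible. Hence $\Gamma>1$, however short the interval of shapes.

### 7.3 Gaussian mixtures

Let $P_t=(1-t)N(0,1)+tN(L,1)$. The Fisher information about $t$ is at most $1/(t(1-t))$. For every stable location functional, (3) gives
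$$|T(P_{t'})-T(P_t)|\le\int_t^{t'}\frac{\sigma(T,P_u)}{\sqrt{u(1-u)}}\,du.\tag{16}$$
As $T(P_1)-T(P_0)=L$, some $P_t$ has $\sigma(T,P_t)\ge L/\pi$. Test functions $f(x)+f(x-L)$ in (4) show that $\mathcal I(P_t)\ge1-o(1)$ uniformly in $t$ as $L\to\infty$. The efficiency at that $P_t$ is therefore at most $(1+o(1))\pi^2/L^2$, although on any finite subset of the family it can be made almost 1.

Now take the standard deviation as benchmark, so that the competitor is the mean. For fixed $L$ the class generated by the $P_t$ is compact. By the Cauchy–Schwarz inequality the mean changes by at most $\ell$ along a path of length $\ell$, so $\Gamma\le1$. A high breakdown functional can thus almost match the mean for any one $L$.

It cannot do so for all $L$ at once. Let $T$ have breakdown point $\epsilon^*>0$ at $N(0,1)$, and let $R$ be its worst ratio over all $t$ and $L$. For $\epsilon<\epsilon^*$ we have $T(P_{1-\epsilon})-T(P_\epsilon)=L-O(1)$, and (16) bounds this by $R\,((1-2\epsilon)L+\pi)$. Hence
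$$R\ge1/(1-2\epsilon^*).$$
This is the ratio which Bickel and Lehmann [3] guarantee for the $\epsilon^*$-trimmed mean. For the weighted mean of [6] the bound is about 6.8, against the ratio of about 1.2 found there at the die.

### 7.4 Conclusions

On a compact class of challenges, the infimum of the worst ratio over stable functionals bounded on $\mathcal C^*$ is the speed of the class. Linearizability and a high breakdown point do not raise it. At symmetric distributions the only constraints on the variance of a strongly stable functional are equivariance, continuity and the information bound, but exact attainment can require a functional which is not linearizable.

The results are asymptotic. No rate of convergence is claimed in Theorem 6.1, and the constructions mark the limits of what is possible and are not proposed for small samples.
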